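# BAYESIAN QUANTILE REGRESSION WITH HEAVY-TAILED RANDOM COVARIATES: INTEGRAL TESTS FOR POSTERIOR CONSISTENCY AND A LOGARITHMIC MOMENT THRESHOLD

Claude

*Autonomous unpublished manuscript*

For i.i.d. data, the conditions of Sriram, Ramamoorthi and Ghosh for consistency of the asymmetric Laplace posterior require covariates with a finite mean and errors with a finite variance. We study how far these can be weakened when the linear quantile is identified and the scale is fixed. If the covariates have a logarithmic moment, an explicit integral test is necessary and sufficient, in any dimension, for almost sure consistency under all proper priors with polynomial mass near the truth. With an intercept and one covariate, a simpler test is necessary and sufficient under any single normal or flat prior. In location models, such a prior gives consistency in probability without any moments, and it gives almost sure consistency for all covariate distributions if and only if the errors have a logarithmic moment. In models with an intercept, consistency under all proper priors whose support contains the truth is equivalent to a finite covariate mean.

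*Key words and phrases.* Asymmetric Laplace density, heavy tails, integral test, leverage, posterior consistency, quantile regression.

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) is often chosen because the data have heavy tails. It estimates the $\tau^{th}$ conditional quantile $X^T\theta_0$ of a response $Y$ by minimizing $\sum_i\rho_\tau(Y_i-X_i^T\theta)$, where $\rho_\tau(t)=t(\tau-I_{t\le0})$. The Bayesian version of Yu and Moyeed (2001) combines a prior with the asymmetric Laplace density (ALD)

$$f_\theta(y\mid x)=\tau(1-\tau)\exp\{-\rho_\tau(y-x^T\theta)\}.\tag{1.1}$$

Sriram, Ramamoorthi and Ghosh (2011), henceforth SRG, justified this practice by giving conditions for almost sure posterior consistency when (1.1) is false. Write $Z=Y-X^T\theta_0$. For i.i.d. data their assumptions A\*.1 and A\*.5 become $E\|X\|<\infty$ and $EZ^2<\infty$. We ask what the true limits are, and obtain the following answers for i.i.d. data with $\theta_0$ identified.

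1. In any dimension, the integral test B.2 below holds if and only if the ALD likelihood ratio vanishes almost surely, uniformly outside each neighbourhood of $\theta_0$. When $E\log^+\|X\|<\infty$, the test is also equivalent to consistency under all proper priors with polynomial mass near $\theta_0$.
2. For a single normal or flat prior, a simpler test B.3 is necessary. It is sufficient with an intercept and one covariate, but not with two covariates.
3. Suppose $Z$ is independent of $X$, which is not merely an intercept. Then a normal or flat prior always gives consistency in probability. It gives almost sure consistency for every law of $X$ exactly when $E\log^+|Z|<\infty$.
4. For the full class of priors allowed by SRG, $E\|X\|<\infty$ is necessary as well as sufficient in models with an intercept, whatever the errors.

Later Bayesian work, including Sriram and Ramamoorthi (2014, 2018), Ramamoorthi, Sriram and Martin (2015) and Syring and Martin (2023), treats nonlinear models and rates. It gives sufficient conditions involving boundedness or moments. For the classical estimator, consistency under first moments can be found in Bloomfield and Steiger (1983), and Davis, Knight and Liu (1992) and Davis and Wu (1997) derive limit laws under regularly varying tails. We know of no earlier exact test, and of no result covering all covariate distributions.

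The closest probabilistic result is the test of Erickson (1973) for the drift of a random walk with undefined mean. With a single parameter, the log-likelihood ratio at a fixed point is such a walk, and our test is essentially his. With several parameters, the worst direction depends on the data. We control it through $\ell_1$ leverages, whose role in robustness is discussed by Ellis and Morgenthaler (1992). The bound on their sum comes from work on subsampling (Dasgupta et al., 2009; Langberg and Schulman, 2010). Our use of exchangeability parallels that of Cohen et al. (2015) for least squares leverages.

Section 2 contains the two tests. Section 3 applies them to the three families of examples considered by SRG and shows that the tests differ. Section 4 treats general priors, and Section 5 concludes.

## 2. Theoretical Results

Fix $\tau\in(0,1)$ and put $\kappa=\min(\tau,1-\tau)$. The vector $X\in\Re^p$ includes the intercept, if there is one. The following is assumed throughout.

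**(B.1)** The pairs $(X_i,Y_i)$ are i.i.d., and $\theta_0$ is the unique $\theta$ such that $P(Y<X^T\theta\mid X)\le\tau\le P(Y\le X^T\theta\mid X)$ a.s.

We use $u=\theta-\theta_0$ as the parameter and set

$$g(z,t)=\rho_\tau(z-t)-\rho_\tau(z),\qquad L_n(u)=\sum_{i=1}^n g(Z_i,X_i^Tu),\qquad S_n(u)=\sum_{i=1}^n|X_i^Tu|.$$

The function $L_n$ is convex, $L_n(0)=0$, and $e^{-L_n}$ is the likelihood ratio against $\theta_0$. The posterior under a prior $\Pi$ satisfies

$$\Pi_n(\|u\|>\epsilon)=\frac{\int_{\|u\|>\epsilon}e^{-L_n}\,d\Pi}{\int e^{-L_n}\,d\Pi}=\frac{I_{1n}}{I_{2n}}.\tag{2.1}$$

We call it *consistent* if (2.1) tends to zero a.s. for every $\epsilon>0$.

Two classes of priors will be used.

- A prior is *regular* if it has a bounded Lebesgue density that is bounded away from zero near $u=0$. It may be improper. Normal and flat priors are regular.
- A prior is *thick* if it is proper and $\Pi(\|u\|\le r)\ge r^a$ for some $a>0$ and all small $r$. This also allows mixtures with point masses, such as spike-and-slab priors.

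**Lemma 2.1.** *Let $[t]_A$ denote $t$ truncated to $[-A,A]$. Then*

*(a) $|g(z,t)-g(z,t')|\le|t-t'|$;*

*(b) $g(z,t)\ge\kappa|t|-(|z|\wedge|t|)$;*

*(c) $g(z,t)\ge g(z,[t]_A)-\big((|z|\wedge|t|)-A\big)^+$;*

*(d) $g(z,t)\le-\kappa|t|$ if $t$ lies between $0$ and $z$.*

All four follow from Lemma 2.1(e) of SRG, which says that $g(z,t)=(1-\tau)t-(z^+\wedge t)$ for $t\ge0$ and $g(z,t)=\tau|t|-(z^-\wedge|t|)$ for $t\le0$.

Since $X$ need not have a mean, we measure its size in the direction $v$ by

$$H(v)=E\big[1\wedge|X^Tv|\big].$$

This function is continuous, and B.1 implies $c_0=\min_{\|v\|=1}H(v)>0$. Hence $H(v)\ge c_0(1\wedge\|v\|)$.

We use the standard uniform strong law: averages of bounded i.i.d. functions that are continuous on a compact parameter set converge uniformly a.s. (Ghosh and Ramamoorthi, 2003, Theorem 1.3.3). Applied to $1\wedge|X^Tv|$ on the unit sphere, it shows that a.s., for all large $n$,

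$$S_n(v)\ge c_0n\|v\|/2\quad\text{for all }v.\tag{2.2}$$

By Lemma 2.1(b), the posterior under a regular prior is therefore eventually proper.

### 2.1 An integral test for any number of covariates

Consider one observation with covariate $x$ and error $z$. If $x^Tv=1$, the displacement $u=zv$ makes the fitted plane pass through this observation. This saves at least $\kappa|z|$ in loss and costs at most $|z|S_n(v)$ on $n$ other observations. The saving is likely to exceed the cost as long as $nH(v)$ is small. We therefore define

$$N_\epsilon(x,z)=\sup\left\{\frac1{H(v)}:\ x^Tv=1,\ |z|\,\|v\|>\epsilon\right\},$$

with $\sup\emptyset=0$. It measures the sample size up to which this observation can make a plane at distance more than $\epsilon$ from the truth fit better than the truth. Let $N(x)$ be the same supremum without the second constraint.

Both functions are lower semicontinuous, hence measurable, and their nonzero values are at least $1$. The constraints force $\|v\|\ge\max(1/\|x\|,\epsilon/|z|)$, so

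$$N_\epsilon(x,z)\le c_0^{-1}\max\big\{1,\ \|x\|\wedge(|z|/\epsilon)\big\}.\tag{2.3}$$

Our test is the following.

**(B.2)** $E\,N_\epsilon(X,Z)<\infty$ for every $\epsilon>0$.

By (2.3), it holds if $E[\|X\|\wedge|Z|]<\infty$. In particular, either one of the two moment assumptions of SRG implies it.

The sufficiency argument has three steps.

(i) We bound $S_n(v)$ from below in all directions at once (Lemma 2.2).

(ii) We deduce that observations with large errors cannot offset more than a small fraction of $S_n$ (Lemma 2.3).

(iii) We combine this with the uniform strong law for truncated terms (Lemma 2.4).

The proofs of Lemmas 2.2 to 2.7 are in the appendix. Lemmas 2.2, 2.3 and 2.5 use only that the pairs $(X_i,Z_i)$ are i.i.d. with $c_0>0$.

Define the $\ell_1$ leverages $s_{i,n}=\sup_v|X_i^Tv|/S_n(v)$, with $0/0=0$.

**Lemma 2.2.** *(a) $\sum_{i\le n}s_{i,n}\le p$.*

*(b) For $0<d\le1$ and $n\ge1$, with probability at least $1-2e^{-nd/(80p)}$, we have $S_n(v)\ge nd/(40p)$ for all $v$ with $H(v)\ge d$.*

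*(c) $P(N(X)>t)\le8p/t$ for all $t>0$.*

Part (b) takes effect at sample sizes of order $p/d$, with no factor $\log(1/d)$. This is what makes an exact test possible. Next put

$$\Lambda_n(\epsilon,A)=\sup_{\|u\|=\epsilon}\frac{\sum_{i\le n}\big((|X_i^Tu|\wedge|Z_i|)-A\big)^+}{S_n(u)},$$

which is nonincreasing in $A$.

**Lemma 2.3.** *Suppose B.2 holds.*

*(a) For all $\epsilon,\eta>0$ there is a constant $A$ such that $\limsup_n\Lambda_n(\epsilon,A)<\eta$ a.s.*

*(b) If $p=1$ and $E|X|=\infty$, then $\sum_{i\le n}(\epsilon|X_i|\wedge|Z_i|)=o\big(\sum_{i\le n}|X_i|\big)$ a.s. for every $\epsilon>0$.*

**Lemma 2.4.** *For all $\epsilon,A_0>0$ there are $\eta,b,A_1>0$ with the following property. For each $A\ge A_1$, a.s. for all large $n$, the inequalities $\Lambda_n(\epsilon,A_0)\le\kappa/2$ and $\Lambda_n(\epsilon,A)\le\eta$ together imply $\inf_{\|u\|\ge\epsilon}L_n(u)\ge bn$.*

The next lemma supplies the converse.

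**Lemma 2.5.** *If $EN_\epsilon(X,Z)=\infty$, then a.s. for infinitely many $n$ there is $u_n$ with $\|u_n\|=\epsilon$ and $L_n(u_n)\le-c_0\epsilon(n-1)/2$.*

Without moments, $I_{2n}$ may decay faster than exponentially. For regular priors we avoid this difficulty by comparing the two integrals along rays.

**Lemma 2.6.** *Let $\Pi$ be regular, and let $B$ be a compact convex neighbourhood of $0$ on which its density is bounded away from zero. There is a nonrandom function $\psi$, with $\psi(M)\to0$ as $M\to\infty$, such that $\min_{\partial B}L_n-\min_BL_n\ge M>0$ implies $\Pi_n(B^c)\le\psi(M)$.*

**Theorem 2.1.** *Under B.1, the following are equivalent.*

*(a) B.2 holds.*

*(b) For every $\epsilon>0$, $\sup_{\|u\|\ge\epsilon}e^{-L_n(u)}\to0$ a.s.*

*They imply consistency under every regular prior. If $E\log^+\|X\|<\infty$, they are also equivalent to*

*(c) the posterior is consistent under every thick prior.*

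**Proof.** Assume (a) and fix $\epsilon$. By Lemma 2.3(a), choose $A_0$ with $\limsup\Lambda_n(\epsilon,A_0)<\kappa/2$. Take $\eta,b,A_1$ from Lemma 2.4, and then $A\ge A_1$ with $\limsup\Lambda_n(\epsilon,A)<\eta$. It follows that

$$\inf_{\|u\|\ge\epsilon}L_n(u)\ge bn\quad\text{for all large }n,\text{ a.s.}\tag{2.4}$$

This gives (b). Lemma 2.6, applied to small balls, gives consistency under regular priors. If (a) fails, then (b) fails by Lemma 2.5.

Now let $E\log^+\|X\|<\infty$ and put $R_n=1+\sum_{i\le n}\|X_i\|$. Then $R_n\to\infty$ a.s., and $R_n=e^{o(n)}$ a.s. by the Borel–Cantelli lemma. The function $L_n$ is $R_n$-Lipschitz. For a thick prior,

$$I_{2n}\ge e^{-1}\Pi(\|u\|\le1/R_n)\ge e^{-o(n)}.$$

Under (a), (2.4) gives $I_{1n}\le e^{-bn}$, so (c) holds.

Conversely, suppose $EN_\epsilon=\infty$. Let $\Pi$ put mass $1/2$ at $0$ and spread the rest uniformly over the shell $\epsilon/2\le\|u\|\le3\epsilon/2$. This prior is thick. At the times given by Lemma 2.5, the ball of radius $\epsilon/(2R_n)$ about $u_n$ lies in the shell, and $L_n\le L_n(u_n)+\epsilon/2$ on it. The shell thus contributes at least a constant times $R_n^{-p}e^{c_0\epsilon n/2}$ to $I_{2n}$, while the atom contributes $1/2$. Along these times the posterior probability of the shell tends to $1$. □

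### 2.2 A single regular prior

Put $h(t)=t/E[t\wedge\|X\|]$ for $t>0$, and $h(0)=0$. This function is nondecreasing and satisfies $h(2t)\le2h(t)$. Our second test ignores directions.

**(B.3)** $E\big[h(\|X\|)\,I_{|Z|>\epsilon\|X\|}\big]<\infty$ for every $\epsilon>0$.

For $p=1$ the integrand equals $N_\epsilon(X,Z)$, so B.2 and B.3 coincide.

**Lemma 2.7.** *If the expectation in B.3 is infinite for some $\epsilon$, then a.s. for infinitely many $n$ we have both $|Z_n|>\epsilon\|X_n\|$ and $\sum_{i<n}\|X_i\|<\kappa\|X_n\|/2$.*

**Theorem 2.2.** *Assume B.1 and let $\Pi$ be any regular prior.*

*(a) If B.3 fails, there is $r>0$ such that $\liminf_n\Pi_n(\|u\|\le r)=0$ a.s.*

*(b) Let $X=(1,W)^T$ with $W$ scalar. The posterior is consistent if and only if B.3 holds. Equivalently, with $h_W(t)=t/E[t\wedge|W|]$ and $h_W(0)=0$,*

$$E\big[h_W(|W|)\,I_{|Z|>\epsilon|W|}\big]<\infty\quad\text{for every }\epsilon>0.\tag{2.5}$$

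**Proof.** (a) Take $\epsilon$ as in Lemma 2.7. Choose $r\le\epsilon/2$ so that the prior density is bounded away from zero on $\{\|u\|\le2r\}$. At a time $n$ given by that lemma, put $e=\mathrm{sign}(Z_n)X_n/\|X_n\|$.

For $\|u\|\le r$, the residual $Z_n-X_n^Tu$ has the sign of $Z_n$ and absolute value above $r\|X_n\|$. By Lemma 2.1(a) and (d),

$$L_n(u+re)-L_n(u)\le r\sum_{i<n}\|X_i\|-\kappa r\|X_n\|\le-r\sum_{i<n}\|X_i\|.$$

Comparing the ball with its translate by $re$ gives $\Pi_n(\|u\|\le r)\le C\exp(-r\sum_{i<n}\|X_i\|)$, which tends to zero.

(b) On $\{|W|\ge1\}$ we have $|W|\le\|X\|\le2|W|$. For $t\ge1$,

$$E[t\wedge|W|]\le E[t\wedge\|X\|]\le1+E[t\wedge|W|]\le C\,E[t\wedge|W|].$$

Both integrands are bounded on $\{|W|<1\}$. Hence B.3 and (2.5) are equivalent, and by (a) it remains to prove sufficiency.

If $E|W|<\infty$, use (2.3) and Theorem 2.1. Otherwise $T_n=\sum_{i\le n}|W_i|$ satisfies $T_n/n\to\infty$ a.s. Write $u=(\alpha,\beta)$ and fix a small $\Delta>0$. By B.1, $P(Z<\Delta/2)>\tau>P(Z\le-\Delta/2)$. Choose $\delta\in(0,\Delta)$ such that

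$$P(Z+\delta|W|<\Delta/2)>\tau>P(Z-\delta|W|\le-\Delta/2),$$

and let $B=[-\Delta,\Delta]\times[-\delta,\delta]$.

The right derivative of $L_n$ in $\alpha$ is $\sum_i(I_{Z_i-\beta W_i\le\alpha}-\tau)$. By the strong law there is $c>0$ such that, eventually and for all $|\beta|\le\delta$, this derivative is at least $cn$ for $\alpha\ge\Delta/2$ and at most $-cn$ for $\alpha\le-\Delta/2$. Thus

$$L_n(\pm\Delta,\beta)-L_n(\pm\Delta/2,\beta)\ge cn\Delta/2.$$

For the other two sides of $B$, note that (2.5) is B.2 for the pair $(W,Z)$. Lemmas 2.1(b) and 2.3(b) give, uniformly in $|\alpha|\le\Delta$,

$$L_n(\alpha,\pm\delta)-L_n(\alpha,0)=\sum_ig(Z_i-\alpha,\pm\delta W_i)\ge\kappa\delta T_n-\sum_i(\delta|W_i|\wedge|Z_i|)-n\Delta=(\kappa\delta-o(1))T_n.$$

Therefore $\min_{\partial B}L_n-\min_BL_n\to\infty$ a.s., and Lemma 2.6 completes the proof. □

These arguments also locate the minimizers of $L_n$. So, with an intercept and one covariate, (2.5) is necessary and sufficient for strong consistency of the Koenker–Bassett estimator as well.

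## 3. Examples

In this section B.1 holds, and the prior is regular unless stated otherwise.

### 3.1 Example 1: Location models

Proposition 3.1 of SRG assumes integrable covariates and errors of finite variance. The first requirement can be dropped while the second is reduced to a logarithmic moment, and no further reduction is possible.

**Proposition 3.1.** *Suppose $P(|Z|>t\mid X)\le G(t)$ a.s. for all $t$, where $G$ decreases to zero.*

*(a) For every law of $X$, (2.1) tends to zero in probability for all $\epsilon>0$.*

*(b) If $\int_1^\infty G(t)\,dt/t<\infty$, then for every law of $X$, B.2 holds and the posterior is consistent.*

*(c) Let $Z$ be independent of $X$, and let $P(\|X\|>t)\asymp t^{-\gamma}$ as $t\to\infty$ for some $\gamma\in(0,1)$. Then the posterior is consistent if and only if $E\log^+|Z|<\infty$.*

**Proof.** (a) We have $\Lambda_n(\epsilon,A)\le\sum_is_{i,n}I_{|Z_i|>A}$. Conditioning on the covariates and using Lemma 2.2(a) gives $E\Lambda_n(\epsilon,A)\le pG(A)$.

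Given $q>0$, choose $A_0$ and then $A$ so that each of the two inequalities in Lemma 2.4 fails with probability at most $q$. Then $\inf_{\|u\|\ge\epsilon}L_n\ge bn$ with probability at least $1-2q-o(1)$. Apply Lemma 2.6 for small $\epsilon$.

(b) For $t>1/c_0$, the event $N_\epsilon(X,Z)>t$ implies $N(X)>t$ and, by (2.3), $|Z|>c_0\epsilon t$. Lemma 2.2(c) gives

$$P(N_\epsilon(X,Z)>t)\le8p\,G(c_0\epsilon t)/t,$$

which is integrable at infinity.

(c) Sufficiency is (b) with $G(t)=P(|Z|>t)$. For necessity, note that $h(t)\asymp t^\gamma$ for $t\ge1$. For $s\ge1$,

$$E\big[\|X\|^\gamma I_{\|X\|<s}\big]=\int_0^{s^\gamma}P(\|X\|^\gamma>y)\,dy-s^\gamma P(\|X\|\ge s)\ge c\log s-C.$$

Taking $s=|Z|/\epsilon$ shows that B.3 fails when $E\log^+|Z|=\infty$. Now apply Theorem 2.2(a). □

In the setting of (c) with $E\log^+|Z|=\infty$, the posterior is thus consistent in probability but inconsistent along almost every data sequence.

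### 3.2 Example 2: Scale models

Let $Y=(X^T\theta_0)\,\xi$, where $\xi>0$ is nonconstant, independent of $X$, and has unique $\tau^{th}$ quantile $1$. Proposition 3.2 of SRG assumes second moments of both $X$ and $\xi$.

**Proposition 3.2.** *Suppose $X^T\theta_0\ge c\|X\|$ for some $c>0$, as happens with nonnegative covariates and positive coefficients. Whatever the tails of $\xi$, the posterior is consistent if and only if $E\|X\|<\infty$.*

**Proof.** Sufficiency follows from (2.3) and Theorem 2.1. Suppose $E\|X\|=\infty$, and put $m(t)=E[t\wedge\|X\|]$. Since $m$ and $h$ are nondecreasing, $h(y)\ge(t\wedge y)/m(t)$ for all $y,t>0$. So for every $s$,

$$E\big[h(\|X\|)I_{\|X\|>s}\big]\ge\lim_{t\to\infty}\frac{m(t)-s}{m(t)}=1.$$

Hence $Eh(\|X\|)=\infty$. The expectation in B.3 is at least $P(c|\xi-1|>\epsilon)\,Eh(\|X\|)$, which is infinite for small $\epsilon$. □

### 3.3 Example 3: A normal location-scale model

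Let $X=(1,W)^T$, where $P(W>t)=t^{-\gamma}$ for $t\ge1$ and $\gamma\in(0,1)$. Let $Z=\phi(W)\xi$, where $\xi$ is an independent normal variable with variance $1$ and $\tau^{th}$ quantile $0$. Take

$$\phi(w)=\frac{w}{(\log\log(w+16))^{\lambda}},\qquad\lambda\ge0.$$

Then *the posterior is consistent if and only if $\lambda>1/2$.*

Indeed $h_W(w)\asymp w^\gamma$. After the substitution $s=\log(w+16)$, the expectation in (2.5) is finite exactly when

$$\int^\infty P\big(|\xi|>\epsilon(\log s)^\lambda\big)\,ds<\infty.$$

For $\lambda>1/2$ the integrand decays faster than any power of $s$. For $\lambda\le1/2$ and $\epsilon=1$ it is at least $s^{-1/2+o(1)}$.

### 3.4 Example 4: The two tests differ

For regular priors, B.2 implies consistency, which implies B.3. We show that neither implication can be reversed in general. Let $\tau=1/2$, and let $\xi$ be uniform on $[-1,1]$ and independent of $X$.

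*Consistency without B.2.* Take $X=(1,W)^T$ with $P(W>t)=t^{-1/2}$ for $t\ge1$, and $Z=\sqrt W\,\xi$. The event $|Z|>\epsilon W$ forces $W<\epsilon^{-2}$. So (2.5) holds, and every regular prior gives consistency.

For $w\ge4$ and $|z|\ge\sqrt w/2$, the vector $v=z^{-1}(1,(z-1)/w)^T$ satisfies the constraints defining $N_{1/2}$, and

$$H(v)\le2/\sqrt w+E[1\wedge(2W/w)]\le C/\sqrt w.$$

Since $E\sqrt W=\infty$, B.2 fails. The proof of Theorem 2.1 then yields an inconsistent prior that puts mass $1/2$ on the true parameter.

*B.3 without consistency.* Let $P(K=k)=2^{-k-1}$ for $k\ge0$, let $\zeta$ be an independent fair sign, and put $w_k=\exp(3^k)$. Take $X=(1,\zeta w_K,w_K^2)^T$ and $Z=w_K\xi$. Then B.1 holds, and so does B.3 because $|Z|/\|X\|\le1/w_K$.

At $n=2^k$, the following event has probability bounded away from zero as $k\to\infty$: exactly two observations have $K\ge k$, both have $K=k$ and $\zeta\xi\ge1/2$, and their signs $\zeta$ are opposite. Write $w=w_k$. On this event the two observations contribute at least $-u_2w$ to $L_n(u)$, with equality if $u_2\le1/4$ and $|u_1+u_3w^2|\le w/4$. The others contribute $O(nw_{k-1}^2)=o(w)$, uniformly on $\|u\|\le1$.

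For small $r$, therefore, $L_n\ge-rw-o(w)$ on $\{\|u\|\le r\}$. On the other hand, $L_n\le-2rw+o(w)$ on the box

$$|u_1|\le r,\qquad2r\le u_2\le3r,\qquad|u_3|\le r/w,$$

which has volume $4r^3/w$. On the event we obtain $\Pi_n(\|u\|\le r)\le Cwe^{-rw+o(w)}\to0$. Consistency fails even in probability.

## 4. Priors that only charge neighbourhoods

Assumptions A\*.2 and A\*.4 of SRG ask only that the prior be proper and have $\theta_0$ in its support. For this class, their covariate condition cannot be improved for any error distribution.

**Theorem 4.1.** *Assume B.1, and let the first coordinate of $X$ equal $1$. The posterior is consistent under every proper prior with $\theta_0$ in its support if and only if $E\|X\|<\infty$.*

**Proof.** If $E\|X\|<\infty$, then B.2 holds and (2.4) gives $I_{1n}\le e^{-bn}$. Also

$$I_{2n}\ge\Pi(\|u\|\le r)\exp\Big(-r\sum_{i\le n}\|X_i\|\Big).$$

Choosing $r<b/E\|X\|$ proves consistency.

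If $E\|X\|=\infty$, there is a coordinate vector $e$ such that $W=X^Te$ has $E|W|=\infty$. We distinguish two cases.

Suppose B.2 fails for the pair $(W,Z)$. By Lemma 2.5 there is $\epsilon$ such that $\min\{L_n(\epsilon e),L_n(-\epsilon e)\}\to-\infty$ along a subsequence, a.s. The uniform prior on $\{0,\epsilon e,-\epsilon e\}$ is then inconsistent.

Suppose B.2 holds for $(W,Z)$. By Lemmas 2.1(b) and 2.3(b), $L_n(e/k)/n\to\infty$ a.s. for each $k\ge1$. Hence

$$V_k=\sup_n\exp\{2n-L_n(e/k)\}<\infty\quad\text{a.s.}$$

Choose constants $\pi_k>0$ with $\sum_k\pi_k\le1/2$ and $P(\pi_kV_k>2^{-k})\le2^{-k}$. Then $\sum_k\pi_kV_k<\infty$ a.s.

Put prior mass $\pi_k$ at $e/k$ and the remaining mass at $e_1=(1,0,\dots,0)^T$. This prior has $0$ in its support. Since $L_n(e_1)\le n$, the posterior odds against $e_1$ are at most $2e^{-n}\sum_k\pi_kV_k\to0$. The posterior converges a.s. to a point with the wrong intercept. □

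By Proposition 3.1(b), the second case includes independent normal errors with a Cauchy covariate.

## 5. Conclusion

Under normal or flat priors, either of the two moment assumptions of SRG can be discarded, but not both. Consistency breaks down when observations with high leverage and correspondingly large errors keep arriving. In location models, a logarithmic moment of the errors prevents this for every i.i.d. design, and nothing weaker does.

We have treated i.i.d. data with the ALD scale fixed at $1$. Another fixed scale changes only constants. For a single regular prior and two or more covariates, we have an exact criterion in the settings of Propositions 3.1(c) and 3.2, but not for an arbitrary joint distribution. Example 4 shows that such a criterion lies strictly between B.2 and B.3, and its second part suggests that it involves several observations at once.

## APPENDIX

**Proposition A.1.** *Let $M_n=M(X_n,Z_n)\ge0$ with $EM_1=\infty$. Let $E_n$ be events determined by the first $n$ observations such that $P(E_n^c\mid X_n,Z_n)\le Cn/M_n$ on $\{M_n>0\}$. Then infinitely many $E_n$ occur a.s.*

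**Proof.** Fix $K>C$. By the second Borel–Cantelli lemma, $M_n>Kn$ infinitely often a.s. For $m<m'$, let $T$ be the last $n\in[m,m']$ with $M_n>Kn$, if there is one. The event $\{T=n\}$ depends only on observations $n,\dots,m'$. By independence,

$$P(E_n\cap\{T=n\})\ge(1-C/K)P(T=n).$$

Sum over $n$, let $m'\to\infty$, and then let $K\to\infty$. This gives $P(\bigcup_{n\ge m}E_n)=1$ for every $m$. □

**Proof of Lemma 2.2.** (a) The vectors $(X_i^Tv)_{i\le n}$ form a subspace of $\Re^n$ of dimension $q\le p$. In its $\ell_1$ unit ball choose $b_1,\dots,b_q$ maximizing the absolute determinant, computed in any fixed basis of the subspace. By Cramer's rule, every element of the ball equals $\sum_ja_jb_j$ with $|a_j|\le1$. Hence $s_{i,n}\le\sum_j|b_{ji}|$, and summing over $i$ gives at most $q$.

By exchangeability it follows that

$$E\,s_{m+1,m+1}\le p/(m+1).\tag{A.1}$$

(b) Let $D_m=\sup\{H(v):S_m(v)<1\}$. If $S_m(v)<1$ and $y=|X_{m+1}^Tv|$, then

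$$1\wedge y\le\frac{2y}{1+y}\le2s_{m+1,m+1}.$$

Integrating over $X_{m+1}$ and taking the supremum over $v$ gives $D_m\le2E[s_{m+1,m+1}\mid X_1,\dots,X_m]$. By (A.1), $ED_m\le2p/(m+1)$.

Take $m=\lceil4p/d\rceil\le5p/d$. With probability at least $1/2$ we have $D_m<d$, in which case $S_m(v)\ge1$ for all $v$ with $H(v)\ge d$. Call a block of $m$ observations with this property good.

If $n<m$, the asserted probability bound is negative and there is nothing to prove. Otherwise the sample contains $k=\lfloor n/m\rfloor\ge nd/(10p)$ disjoint blocks. By Hoeffding's inequality, at least $k/4$ of them are good with probability at least $1-e^{-k/8}$. Adding their contributions proves (b).

(c) Let $m=\lfloor t/2\rfloor$. If $N(x)>t$, choose $v$ with $x^Tv=1$ and $H(v)<1/t$. Then

$$P(S_m(v)\ge1)\le E[1\wedge S_m(v)]\le mH(v)\le1/2.$$

If $X_{m+1}=x$ and $S_m(v)<1$, then $s_{m+1,m+1}\ge1/2$. So $E[s_{m+1,m+1}\mid X_{m+1}=x]\ge1/4$. By (A.1), $P(N(X)>t)\le4p/(m+1)\le8p/t$. □

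**Proof of Lemma 2.3.** (a) Put $N_i=N_{\eta\epsilon/2}(X_i,Z_i)$. We first show that a.s., for all large $n$ and all $i\le n$ with $N_i>0$,

$$S_n(v)\ge\frac{n}{160pN_i}\quad\text{whenever }H(v)\ge1/N_i.\tag{A.2}$$

Let $r\in\{2,4,8,\dots\}$ and $i\le2r$. Condition on $(X_i,Z_i)$, with $N_i>0$. Apply Lemma 2.2(b) with $d=1/N_i$ to $r-1\ge r/2$ observations having indices in $\{1,\dots,r\}\setminus\{i\}$. Except with conditional probability at most $2e^{-r/(160pN_i)}$, we get $S_r(v)\ge r/(80pN_i)$ whenever $H(v)\ge1/N_i$.

For $c>0$ we have $re^{-cr}\le2\int_{r/2}^re^{-cs}\,ds$. The exceptional probabilities, summed over $r$ and $i$, are therefore at most

$$4E\Big[I_{N_1>0}\sum_rre^{-r/(160pN_1)}\Big]\le1280p\,EN_1<\infty.$$

The Borel–Cantelli lemma, with $r\le n<2r$, proves (A.2).

Now let $\|u\|=\epsilon$. Indices with $|Z_i|\le(\eta/2)|X_i^Tu|$ contribute at most $(\eta/2)S_n(u)$ to the numerator of $\Lambda_n$. Any other index with a nonzero contribution has $|Z_i|>A$ and $X_i^Tu\ne0$. For such an index, $v=u/(X_i^Tu)$ satisfies $X_i^Tv=1$ and $|Z_i|\|v\|>\eta\epsilon/2$. Hence $N_i>0$ and $H(v)\ge1/N_i$, and (A.2) gives $|X_i^Tu|\le160pN_iS_n(u)/n$. Consequently

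$$\Lambda_n(\epsilon,A)\le\frac\eta2+\frac{160p}n\sum_{i\le n}N_iI_{|Z_i|>A}.$$

The last term converges a.s. to $160p\,E[N_1I_{|Z_1|>A}]$, which is below $\eta/2$ for large $A$.

(b) By (a), the sum is eventually at most $An+\eta\epsilon\sum_{i\le n}|X_i|$. Here $\eta$ is arbitrary, and $n=o(\sum_{i\le n}|X_i|)$ a.s. □

**Proof of Lemma 2.4.** Let $F_x$ be the conditional distribution function of $Z$ given $X=x$, and put

$$k(x,t)=E[g(Z,t)\mid X=x]=\int_0^t(F_x(s)-\tau)\,ds.$$

For almost every $x$, this is nonnegative and nondecreasing as $t$ moves away from $0$ in either direction. It vanishes only if $t$ is a $\tau^{th}$ quantile of $F_x$. By B.1, $P(k(X,X^Tu)>0)>0$ for every $u\ne0$.

The functions $K_A(u)=E\,k(X,[X^Tu]_A)$ are continuous in $u$ and nondecreasing in $A$. At each $u\neq0$ they are eventually positive. By compactness, there are $A_1,c>0$ with $K_A\ge2c$ on $\{\|u\|=\epsilon\}$ for all $A\ge A_1$.

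For such an $A$, Lemma 2.1(c) and the uniform strong law give, a.s. for all large $n$ and all $\|u\|=\epsilon$,

$$L_n(u)\ge cn-\Lambda_n(\epsilon,A)S_n(u).$$

Lemma 2.1(b) gives

$$L_n(u)\ge\big(\kappa-\Lambda_n(\epsilon,A_0)\big)S_n(u)-A_0n.$$

Take $\eta=c\kappa/(4A_0)$. Multiply the first inequality by $A_0$ and the second by $c$, and add. Under the two assumed bounds on $\Lambda_n$, this yields

$$(A_0+c)L_n(u)\ge(c\kappa/4)S_n(u).$$

By (2.2), $L_n\ge bn$ on the sphere, with $b=c\kappa c_0\epsilon/(8(A_0+c))$. Convexity and $L_n(0)=0$ extend the bound to $\|u\|\ge\epsilon$. □

**Proof of Lemma 2.5.** Let $E_n$ be the event that some $v$ satisfies

$$X_n^Tv=1,\qquad|Z_n|\|v\|>\epsilon,\qquad S_{n-1}(v)<\kappa/2.$$

It is an open subset of the sample space. Given $(X_n,Z_n)$ with $M_n=N_\epsilon(X_n,Z_n)>0$, pick $v$ satisfying the first two conditions with $H(v)\le2/M_n$. Then

$$P(E_n^c\mid X_n,Z_n)\le\frac2\kappa E[1\wedge S_{n-1}(v)]\le\frac{4n}{\kappa M_n}.$$

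By Proposition A.1, infinitely many $E_n$ occur a.s.

On $E_n$, put $u_n=\epsilon\,\mathrm{sign}(Z_n)v/\|v\|$. Then $X_n^Tu_n$ lies between $0$ and $Z_n$, and $\kappa|X_n^Tu_n|>2S_{n-1}(u_n)$. By Lemma 2.1(a) and (d),

$$L_n(u_n)\le S_{n-1}(u_n)-\kappa|X_n^Tu_n|\le-S_{n-1}(u_n).$$

Now use (2.2). □

**Proof of Lemma 2.6.** Let $u^*$ minimize $L_n$ on $B$. It is an interior point. For a unit vector $v$, put $\ell(r)=L_n(u^*+rv)-L_n(u^*)$. Let $r_0$ be the distance at which the ray meets $\partial B$, and let $M'=\ell(r_0)\ge M$.

By convexity, $\ell(r)\le M'r/r_0$ for $r\le r_0$, and $\ell(r)\ge M'r/r_0$ for $r\ge r_0$. Hence

$$\frac{\int_{r_0}^\infty e^{-\ell(r)}r^{p-1}dr}{\int_0^{r_0}e^{-\ell(r)}r^{p-1}dr}\le\frac{\int_{M'}^\infty e^{-s}s^{p-1}ds}{\int_0^{M'}e^{-s}s^{p-1}ds}\le\frac{\int_M^\infty e^{-s}s^{p-1}ds}{\int_0^Me^{-s}s^{p-1}ds}=:\psi_0(M).$$

Integrating over directions gives $\int_{B^c}e^{-L_n}du\le\psi_0(M)\int_Be^{-L_n}du$. If $\pi$ is the prior density, take $\psi=\psi_0\cdot\sup\pi/\inf_B\pi$. □

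**Proof of Lemma 2.7.** For $t>0$,

$$P\Big(\sum_{i<n}\|X_i\|\ge\kappa t/2\Big)\le\frac{2n}\kappa E\big[1\wedge(\|X\|/t)\big]=\frac{2n}{\kappa h(t)}.$$

Apply Proposition A.1 to the events in the lemma, with $M(x,z)=h(\|x\|)I_{|z|>\epsilon\|x\|}$. □
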